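# SHARP WEAK DEPENDENCE CONDITIONS FOR WHITENING BY WINDOWING IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the weak dependence coefficients of Doukhan and Louhichi must decay for the kernel regression estimator to have the same normal limit as under independence. For coefficients of order $k^{-a}$, Ango Nze, Bühlmann and Doukhan required $a$ to exceed a bandwidth-dependent number, which is at least 3 for their additive condition and lies between 4 and 6 for their multiplicative condition. In their setting, we show that the necessary and sufficient conditions are $a>2$ and $a>4$, for every bandwidth they allow.

Under the additive condition the exponent does not depend on the dimension of the regressor, and causality makes no difference. If the response has only $p$ moments, the sharp condition is $a\ge 2+2/(p-2)$. The same decay rates justify the local bootstrap.

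*Key words and phrases.* Central limit theorem, critical exponent, kernel regression, local bootstrap, weak dependence.

## 1. Introduction.

A kernel estimator at a point uses only the observations that fall in a small window. These tend to be far apart in time, so one expects the estimator to behave as it does for an independent sample. Robinson [14] proved this "whitening by windowing" principle under strong mixing. Ango Nze, Bühlmann and Doukhan [1] extended it to the weakly dependent processes of Doukhan and Louhichi [6], for which only covariances of Lipschitz functions of the past and the future are controlled.

The extension required faster decay than the mixing theory does. Suppose that the regressor is real, that the response has an exponential moment, and that the bandwidth satisfies $n^\delta h\to\infty$ for some $\delta\in(0,1)$. Theorem 2 of [1] assumes coefficients $\theta_k=O(k^{-a})$ with

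$$
a>\min\Big\{\max\big(2+j,\,3(2+j)\delta\big),\ \max\Big(2+j+\frac1\delta,\ \frac{2+2(2+j)\delta}{1+\delta}\Big)\Big\}.\tag{1.1}
$$

Here $j=1$ refers to the additive covariance bound $\psi_1$ and $j=2$ to the multiplicative bound $\psi_2$.

We replace (1.1) by $a>2$ for $\psi_1$ and by $a>4$ for $\psi_2$, and we construct processes for which the theorem fails at $a=2$ and at $a=4$. We also treat vector regressors, polynomial moments and arbitrary bandwidths.

The gain for $\psi_1$ cannot be obtained from the usual bound on the covariance of two summands, which leads to $a>3$ already for the variance. We instead apply the dependence condition to whole blocks. A block of length $1/h$ typically visits the window only a few times, so its sum is almost a bounded function. The main difficulty is to control the exceptional blocks with many visits. We detect these with a wider window, which has a smaller Lipschitz constant, and then estimate the variances for all window widths simultaneously.

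Section 2 defines the dependence conditions. Section 3 gives examples, including the two processes used for sharpness. The estimators are described in Section 4. The results are stated and compared with earlier work in Section 5, and proved in Section 6.

## 2. Weak dependence.

### 2.1. *Definition.*

Let $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$, $t\in\mathbb Z$, be strictly stationary with $\mathbb EY_0^2<\infty$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and put $\|(x,y)\|=|x|+|y|$. Lipschitz constants of functions of several observations refer to the sum of these norms.

**DEFINITION 1** ([6]). The process has *exponent $a$ for $\psi$* if there are numbers $\theta_k\le Ck^{-a}$, $k\ge1$, such that

$$
\big|\operatorname{Cov}\big(F(Z_{s_1},\dots,Z_{s_u}),G(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(F,G,u,v)\,\theta_k\tag{2.1}
$$

for all Lipschitz $F,G$ bounded by 1 and all $s_1<\dots<s_u<t_1<\dots<t_v$ with $t_1-s_u\ge k$.

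We consider

$$
\begin{aligned}
\psi_1&=u\operatorname{Lip}F+v\operatorname{Lip}G,&\psi_1'&=v\operatorname{Lip}G,\\
\psi_2&=uv\operatorname{Lip}F\operatorname{Lip}G,&\psi_2'&=v\operatorname{Lip}F\operatorname{Lip}G,
\end{aligned}
$$

and $\psi_3=\psi_1+\psi_2$. These five conditions are also called $\eta$-, $\theta$-, $\kappa$-, $\kappa'$- and $\lambda$-dependence [7]. The definition in [1] also allows repeated times. Excluding them only weakens the hypothesis.

For general bounded $F,G$, rescaling turns $\psi_1$ into $u\operatorname{Lip}F\,\|G\|_\infty+v\operatorname{Lip}G\,\|F\|_\infty$. The bounds for $\psi_2$ and $\psi_2'$ are unchanged by rescaling. By truncation, they extend to all Lipschitz functions that give square integrable variables.

### 2.2. *Decay conditions.*

We say that (W) holds if one of the following does.

**(W1)** $\mathbb E|Y_0|^p<\infty$ for some $p>2$, and the process has exponent $a\ge2+2/(p-2)$ for $\psi_1$.

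**(W2)** The process has exponent $a>2+2/d$ for $\psi_2$, or exponent $a>1+2/d$ for $\psi_2'$. If $d\ge2$, all moments of $Y_0$ are finite.

**(W3)** The process has exponent $a>2+2/d$ for $\psi_3$, and all moments of $Y_0$ are finite.

Condition (W1) covers $\psi_1'$, since $\psi_1'\le\psi_1$. When all moments of $Y_0$ are finite, it reduces to $a>2$.

## 3. Examples.

### 3.1. *Standard classes.*

Suppose that $Z_t$ is a fixed function of a shifted i.i.d. sequence, and that it can be approximated in $\mathbb L^1$, with error $O(k^{-a})$, by a function of the innovations within distance $k$ of $t$. Then the process has exponent $a$ for $\psi_1$. Gaussian and associated processes with covariances $O(k^{-a})$ have exponent $a$ for $\psi_2$. See [6, 7] for these facts and for further models.

### 3.2. *Hidden chains at many time scales.*

Superposing independent Markov chains with very different time scales is a familiar source of counterexamples in mixing theory [3]. We attach each chain to its own spatial scale.

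Fix a closed ball $B\subset\mathbb R^d$ and a vector $e$ such that $B$ and $B+e$ are disjoint and do not contain 0. Let $f_0$ be a smooth, compactly supported density which is constant and positive on a neighborhood $Q$ of 0. Choose $w_j>0$, $j\ge1$, and put $b_j=w_j^d$. We require that $b_1\le1/2$, that $b_{j+1}\le b_j/2$, and that the sets $D_j=w_j(B\cup(B+e))$ be disjoint subsets of $Q$. Splitting the sum at $b_j=1/k$ gives

$$
\sum_j b_j^\alpha \exp(-kb_j)\le C_\alpha k^{-\alpha}\qquad(\alpha>0,\ k\ge1).\tag{3.1}
$$

Given $\pi_j\in(0,1]$, let $(\zeta_{j,t})_{t\in\mathbb Z}$, $j\ge1$, be independent stationary chains on $\{-1,0,1\}$. At each step, with probability $b_j$, chain $j$ is redrawn from the law $(\pi_j/2,\,1-\pi_j,\,\pi_j/2)$. Otherwise it keeps its value. Thus

$$
\operatorname{Cov}(\zeta_{j,0},\zeta_{j,k})=\pi_j(1-b_j)^k.
$$

Write $\zeta$ for the whole family. Let $U_t$ have density $f_0$, let $W_t$ be uniform on $B$, and let $\xi_t$ be a fair sign. These variables are mutually independent and independent of $\zeta$.

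*The displacement model.* Take $\pi_j=1$ and $Y_t=\xi_t$. If $U_t\notin\bigcup_jD_j$, put $X_t=U_t$. If $U_t\in\{w_ju,\,w_j(u+e)\}$ with $u\in B$, put

$$
X_t=\begin{cases}w_ju,&Y_t\zeta_{j,t}=1,\\ w_j(u+e),&Y_t\zeta_{j,t}=-1.\end{cases}
$$

Given $\zeta$, and hence also unconditionally, the $X_t$ are i.i.d. with density $f_0$. Since the $\zeta_{j,0}$ are fair signs, $X_0$ and $Y_0$ are independent.

*The burst model.* Fix $a\ge2$, and take $\pi_j=b_j^{2a-2}$ and $M_j=b_j^{2-a}$, so that $\pi_jM_j^2=b_j^2$. Let $J_t$ be the largest $j$ with $\zeta_{j,t}\ne0$, with $J_t=0$ if there is none. It is finite almost surely because $\sum\pi_j<\infty$. Put

$$
Z_t=\begin{cases}(U_t,\xi_t),&J_t=0,\\(w_jW_t,\ M_j\zeta_{j,t}),&J_t=j\ge1.\end{cases}
$$

**PROPOSITION 1.** *The displacement model has exponents $1+1/d$ for $\psi_1'$, $2+2/d$ for $\psi_2$, and $1+2/d$ for $\psi_2'$. The burst model has exponent $a$ for $\psi_1'$, and satisfies $\mathbb E|Y_0|^p<\infty$ whenever $(a-2)(p-2)<2$.*

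**PROOF.** Restart the chains at time 0 from an independent copy of their states, and keep all later random inputs. The resulting process $(Z_t')_{t\ge1}$ has the law of $(Z_t)_{t\ge1}$ and is independent of $(Z_t)_{t\le0}$. Hence (2.1) holds for $\psi_1'$ with $\theta_k=\sup_{t\ge k}\mathbb E\|Z_t-Z_t'\|$. Moreover,

$$
\mathbb P(\zeta_{j,t}\ne\zeta_{j,t}')\le2\pi_j\exp(-tb_j).
$$

In the displacement model, changing $\zeta_{j,t}$ moves $Z_t$ only if $U_t\in D_j$, and then by $w_j|e|$. The expected move is at most $Cb_j^{1+1/d}$, so (3.1) gives the exponent $1+1/d$.

In the burst model, let $j$ be the largest index at which the chains disagree at time $t$. If a chain with a larger index is nonzero, then $Z_t=Z_t'$. Otherwise $\|Z_t-Z_t'\|\le CM_j$. Since $\pi_jM_j=b_j^a$, (3.1) gives the exponent $a$. The moment assertion follows from $\pi_jM_j^p=b_j^{2-(a-2)(p-2)}$.

It remains to treat $\psi_2$ and $\psi_2'$ in the displacement model. Given $\zeta$, the $Z_t$ are independent. Thus $\operatorname{Cov}(F,G)=\operatorname{Cov}(\bar F,\bar G)$, where the bars denote conditional expectations given $\zeta$. Put

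$$
F^\circ=C\operatorname{Lip}F\sum_{i\le u}\sum_jb_j^{1+1/d}\zeta_{j,s_i},
$$

and define $G^\circ$ in the same way. For large $C$, the functions $F^\circ\pm\bar F$ and $G^\circ\pm\bar G$ are increasing in $\zeta$. They are uniform limits of increasing functions of finitely many coordinates.

The family $\zeta$ is associated [9]. Indeed, on any finite time interval each chain is an increasing function of its initial state and of independent instructions, ordered as "set to $-1$", "stay", "set to $1$". Each of $F^\circ\pm\bar F$ therefore has nonnegative covariance with each of $G^\circ\pm\bar G$. As in Newman [12], adding these inequalities in pairs gives $|\operatorname{Cov}(\bar F,\bar G)|\le\operatorname{Cov}(F^\circ,G^\circ)$. By (3.1),

$$
|\operatorname{Cov}(F,G)|\le C\operatorname{Lip}F\operatorname{Lip}G\sum_{i\le u,\ l\le v}(t_l-s_i)^{-2-2/d}.
$$

The last sum is at most $uvk^{-2-2/d}$, and also at most $Cvk^{-1-2/d}$. □

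The bounds for $\psi_1'$ and $\psi_2$ in this proof remain valid when times are repeated.

## 4. Nonparametric estimation of conditional expectations.

### 4.1. *Point estimation.*

Fix $x\in\mathbb R^d$. We wish to estimate $r(x)=\mathbb E(Y_0\mid X_0=x)$. Let $K$ be a Lipschitz kernel with $\int K=1$ and $K(u)=0$ for $|u|\ge R$. A *bandwidth sequence* is any sequence $h=h_n\to0$ with $nh^d\to\infty$. With $K_t=K((x-X_t)/h)$, put

$$
\hat f(x)=\frac1{nh^d}\sum_{t=1}^nK_t,\qquad
\hat g(x)=\frac1{nh^d}\sum_{t=1}^nK_tY_t,\qquad
\hat r(x)=\frac{\hat g(x)}{\hat f(x)}.
$$

We set $\hat r(x)=0$ if the denominator vanishes.

The natural centering is $r_h(x)=\mathbb E\hat g(x)/\mathbb E\hat f(x)$, which depends only on the law of $Z_0$. Write $f$ for the density of $X_0$ and $g=fr$. If $f(x)>0$, if $f$ and $g$ are Hölder of order $\rho$, and if $K$ is a kernel of order $\rho$, then Taylor's formula gives

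$$
r_h(x)-r(x)=O(h^\rho).\tag{4.1}
$$

### 4.2. *Interval estimation with local bootstrap.*

We use the scheme of Paparoditis and Politis [13]. Let $K\ge0$ and let $\beta=\beta_n$ be a pilot bandwidth. Given the data, draw $Y_1^*,\dots,Y_n^*$ independently, taking $Y_t^*=Y_s$ with probability proportional to $K((X_t-X_s)/\beta)$, $1\le s\le n$. Put $Y_t^*=0$ if all these weights vanish. The estimator $\hat r^*(x)$ is computed from the pairs $(X_t,Y_t^*)$ with bandwidth $h$. An asterisk on $\mathbb P$, $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on the data.

## 5. Asymptotic properties.

We assume that, for some $C_0\ge1$, all $0<h\le1$ and all $k\ge1$,

$$
\mathbb E\big[(1+|Y_0|)^2;\ |X_0-x|\le h\big]\le C_0h^d,\tag{5.1}
$$

$$
\mathbb E\big[1+|Y_0Y_k|;\ |X_0-x|\le h,\ |X_k-x|\le h\big]\le C_0h^{2d}.\tag{5.2}
$$

Since $\mathbb EY_0^2<\infty$, it suffices to check these for small $h$. They are the integrated forms of the local bounds on densities and conditional moments assumed in [1], conditions (5.1) and (5.4) there.

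To identify the limit we also assume that

$$
f,\quad g\quad\text{and}\quad g_2=f\,\mathbb E(Y_0^2\mid X_0=\cdot)\quad\text{are continuous at }x,\qquad f(x)>0.\tag{5.3}
$$

This implies (5.1). Put $G_2(x)=g_2(x)-f(x)r^2(x)$.

### 5.1. *Variance and characteristic function of local sums.*

Define the tent function

$$
e_h(u,y)=(1+|y|)\big(1-|u-x|/h\big)_+.
$$

Let $\Phi_h$ be the class of real functions $\varphi$ satisfying

$$
|\varphi|\le e_h,\qquad|\varphi(u,y)-\varphi(u',y')|\le(1+|y|)\frac{|u-u'|}h+|y-y'|.
$$

This class contains $e_h$. A fixed multiple of $yK((x-u)/h)$, or of $K((x-u)/h)$, belongs to $\Phi_{Rh}$.

Our first result is a form of the whitening principle that holds for every sample size.

**THEOREM 1.** *Assume (W), (5.1) and (5.2). There is a bounded function $\Delta$ on $(0,1]$, with $\Delta(h)\to0$ as $h\to0$, such that for all $n\ge1$, $0<h\le1$, $\varphi\in\Phi_h$ and $\lambda\in\mathbb R$, the sum $S_n=\sum_{t=1}^n\varphi(Z_t)$ satisfies*

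$$
\big|\operatorname{Var}S_n-n\operatorname{Var}\varphi(Z_0)\big|\le\Delta(h)\,nh^d,
$$

$$
\Big|\mathbb Ee^{i\lambda S_n}-\big(\mathbb Ee^{i\lambda\varphi(Z_0)}\big)^n\Big|\le\Delta(h)\,\lambda^2nh^d.
$$

### 5.2. *Asymptotic normality of the regression estimator.*

The only further requirement is the Lindeberg condition of the independent case:

$$
h^{-d}\,\mathbb E\big[Y_0^2;\ |Y_0|>\epsilon\sqrt{nh^d},\ |X_0-x|\le Rh\big]\to0\quad\text{for every }\epsilon>0.\tag{5.4}
$$

It holds if $\mathbb E|Y_0|^p<\infty$ for some $p>2$ and $\liminf n^{p-2}h^{dp}>0$. It holds for every bandwidth sequence if

$$
\lim_{M\to\infty}\limsup_{w\to0}\,w^{-d}\,\mathbb E\big[Y_0^2;\ |Y_0|>M,\ |X_0-x|\le w\big]=0.\tag{5.5}
$$

**THEOREM 2.** *Assume (W) and (5.2)–(5.4). Then*

$$
\sqrt{nh^d}\,\big(\hat r(x)-r_h(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{G_2(x)}{f^2(x)}\int K^2\Big).\tag{5.6}
$$

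*If (4.1) holds and $nh^{d+2\rho}\to0$, then $r_h(x)$ may be replaced by $r(x)$.*

**REMARK 1.** Taking $Y_t\equiv1$ in Theorem 1 and applying the Lindeberg–Feller theorem gives the corresponding result for density estimation. For every bandwidth sequence, $\sqrt{nh^d}(\hat f(x)-\mathbb E\hat f(x))$ converges in law to $\mathcal N(0,f(x)\int K^2)$.

### 5.3. *Sharpness of the exponents.*

**THEOREM 3.** *Let $x=0$, and fix $d$, $K$ and a bandwidth sequence. In each of the following cases there is a stationary process which satisfies (5.1)–(5.5), has $r\equiv0$ and $G_2(0)>0$, and for which (5.6) fails.*

*(i) The process has exponents $1+1/d$ for $\psi_1'$, $2+2/d$ for $\psi_2$, and $1+2/d$ for $\psi_2'$. The $X_t$ are i.i.d. with a smooth bounded density, and $|Y_t|=1$.*

*(ii) Given $a\ge2$ such that $nh^{d(2a-1)}\ge1$ for infinitely many $n$, the process has exponent $a$ for $\psi_1'$. It satisfies $\mathbb E|Y_0|^p<\infty$ whenever $(a-2)(p-2)<2$, and $|Y_t|=1$ if $a=2$.*

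Consequently, none of the ranges of $a$ in (W1)–(W3) can be enlarged in Theorem 2. For (W1) this remains true if the process is required to be causal, that is, if $\psi_1$ is replaced by $\psi_1'$. In the setting of [1], the answer is exact for each bandwidth sequence separately.

**COROLLARY 1.** *Let $d=1$, let $K$ be of order $\rho$, and fix a bandwidth sequence with $nh^{1+2\rho}\to0$ and $n^\delta h\to\infty$ for some $\delta\in(0,1)$. Consider the processes that satisfy (5.2), (5.3) and $\mathbb E\exp|Y_0|<\infty$, with $f$ and $g$ Hölder of order $\rho$. The convergence*

$$
\sqrt{nh}\,\big(\hat r(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{G_2(x)}{f^2(x)}\int K^2\Big)
$$

*holds for all such processes with exponent $a$ for $\psi$ if and only if the following condition holds.*

| $\psi$ | Condition |
|---|---|
| $\psi_1$ or $\psi_1'$ | $a>2$ |
| $\psi_2'$ | $a>3$ |
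| $\psi_2$ or $\psi_3$ | $a>4$ |

### 5.4. *Validity of the local bootstrap.*

**THEOREM 4.** *Assume (W), (5.2), (5.3), (5.5), $G_2(x)>0$ and $K\ge0$. Let $h$ be a bandwidth sequence and let $h\le\beta\to0$. Then*

$$
\sup_z\Big|\mathbb P^*\big(\sqrt{nh^d}(\hat r^*(x)-\mathbb E^*\hat r^*(x))\le z\big)-\mathbb P\big(\sqrt{nh^d}(\hat r(x)-r_h(x))\le z\big)\Big|\to0
$$

*in probability.*

### 5.5. *Comparison with earlier work.*

Corollary 1 is the sharp form of Theorem 2 in [1]. The bootstrap theorem of [1] assumes geometric decay, for the process and for several powers of the response. Theorem 4 needs only (W), although we restrict the pilot bandwidth to $\beta\ge h$.

For density estimation with $d=1$, Coulon-Prieur and Doukhan [5] and Bardet, Doukhan, Lang and Ragache [2] require $a>3$ under the causal condition $\psi_1'$. Remark 1 needs $a>2$ and no causality. For $\psi_3$, Proposition 4.2 of [2] requires

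$$
a>5,\qquad h=o\big(n^{-2/(a-4)}\wedge n^{-5/(2a-5)}\big).
$$

At $h\asymp n^{-1/5}$ this means $a>15$, whereas we need $a>4$. For Bernoulli shifts, the theorem of El Machkouri [8], specialized to time series, assumes $\sum|k|^{5/2}\delta_k<\infty$ for the physical dependence coefficients $\delta_k$. That condition implies exponent $5/2$ for $\psi_1$.

For bounded responses, the sufficiency of (W2) can also be derived from Newman's inequality for characteristic functions [12] and its extensions [4]. The new points in that case are the unbounded responses and the optimality.

Under strong mixing with conditional moments of order $p$, the condition of Masry and Fan [11] amounts, for polynomial rates, to $a>2+2/(p-2)$. Thus (W1) shows that Lipschitz test functions suffice at the same exponent.

Some questions remain open. When $d\ge2$, or when only $p$ moments are assumed, we prove (W1) optimal as a condition covering all bandwidths; a particular small bandwidth may allow a lower exponent. We do not study logarithmic corrections at the critical exponents, or uniform almost sure rates.

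## 6. Proofs.

We take $x=0$. In Sections 6.1 and 6.2, the constants $C$ and $c$ depend only on the law of the process.

### 6.1. *Covariances of block sums.*

Fix $0<h\le1$ and $\varphi\in\Phi_h$. For an interval $I$ of integers, put $S_I=\sum_{t\in I}\varphi(Z_t)$. For an integer $L\ge1$, write $\mu=Lh^d$ and

$$
\Gamma(L)=\sup\big|\operatorname{Cov}\big(F(S_I),G(S_J)\big)\big|.
$$

The supremum is over all 1-Lipschitz $F,G:\mathbb R\to\mathbb R$ and all intervals $I,J$ with at most $L$ points and $\min J=\max I+1$. Note that $\Gamma$ is nondecreasing.

We also need a variance constant that covers all widths at once:

$$
\nu_L=1\vee\sup\Big\{\frac{\operatorname{Var}\sum_{t=1}^m\chi(Z_t)}{mw^d}:\ 1\le m\le L,\ 0<w\le1,\ \chi\in\Phi_w\Big\}.
$$

By (5.1), $\nu_L\le C_0L<\infty$. We shall prove that $\nu_L$ is bounded.

**LEMMA 1.** *$\Gamma(L)\le C(\mu^{3/2}+\mu^2)$.*

**PROOF.** We may take $F(0)=G(0)=0$. Put

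$$
N_I=\sum_{t\in I}\mathbf 1_{\{|X_t|\le h\}},\qquad Q_I=\sum_{t\in I}|Y_t|\mathbf 1_{\{|X_t|\le h\}}.
$$

Then $|F(S_I)|\le N_I+Q_I$. By (5.1) and (5.2),

$$
\mathbb E(N_I+Q_I)\le C\mu,\qquad\mathbb E(N_IN_J+Q_IQ_J)\le C\mu^2,\qquad\mathbb EQ_I^2\le C(\mu+\mu^2).
$$

Let $N=N_I+N_J$, so that $\mathbb E[N(N-1)]\le C\mu^2$. If $Q_I\ne0$, then $N_J^2\le N(N-1)$. The Cauchy–Schwarz inequality gives $\mathbb EQ_IN_J\le C\mu(\mu+\mu^2)^{1/2}$. The same bound holds for $\mathbb EN_IQ_J$, and the lemma follows. □

The next lemma is the main step. Under (W1) we may, and do, take $a=2+2/(p-2)$.

**LEMMA 2.** *There are $c>0$ and numbers $\varepsilon(L)\in(0,1]$ tending to 0, both independent of $h$ and $\varphi$, with the following property. Let $\mu\ge1$ and $0<\gamma\le1$. If $I,J$ are intervals with at most $L$ points and $\min J-\max I\ge\gamma L$, then for all 1-Lipschitz $F,G$,*

$$
\big|\operatorname{Cov}\big(F(S_I),G(S_J)\big)\big|\le C\gamma^{-a}\nu_L\,\mu^{1-c}\varepsilon(L).
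$$

**PROOF.** Write $\nu=\nu_L$ and $\sigma^2=\nu\mu\ge1$. Let $\theta\le C(\gamma L)^{-a}$ be the coefficient at lag $\min J-\max I$. Put

$$
A=F(S_I)-F(\mathbb ES_I),\qquad B=G(S_J)-G(\mathbb ES_J).
$$

Then $|A|\le|S_I-\mathbb ES_I|$, so $\mathbb EA^2\le\sigma^2$, and likewise $\mathbb EB^2\le\sigma^2$. Since $1\le\mu\le L$, it is enough to prove

$$
|\operatorname{Cov}(A,B)|\le C\gamma^{-a}\nu\Big(\mu L^{-c_1}+\sqrt{\mu\,\eta(L)}\Big)\tag{6.1}
$$

for some $c_1>0$ and some sequence $\eta(L)\to0$. One then takes $c=(c_1\wedge1)/2$, and $\varepsilon(L)$ proportional to $L^{-c_1/2}+\eta(L)^{1/2}$.

Let $[y]_M$ denote $y$ clipped to $[-M,M]$. For $M\ge1$, put $\varphi^M(u,y)=\varphi(u,[y]_M)$ and $S_I^M=\sum_{t\in I}\varphi^M(Z_t)$. Then

$$
\varphi^M\in\Phi_h,\qquad|\varphi^M|\le2M,\qquad\operatorname{Lip}\varphi^M\le\frac{2M}h,\qquad|\varphi-\varphi^M|\le(|y|-M)_+.\tag{6.2}
$$

**Case (W1).** Set

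$$
\tau=\frac2{(p-2)(p+1)},\qquad\Lambda=L^\tau,\qquad M=\Lambda^{p/2}.
$$

These choices give $LM^{1-p}=L^{2-a}M^2=\Lambda^{-1}$. With $R_I=\sum_{t\in I}(|Y_t|-M)_+$, we therefore have

$$
\mathbb ER_I\le C\Lambda^{-1},\qquad L^2M^2\theta\le C\gamma^{-a}\Lambda^{-1}.\tag{6.3}
$$

We use two levels,

$$
s_0=16C_0\sigma^2\Lambda^{1/2},\qquad T=\sigma^2\Lambda^{3/4}.
$$

*Step 1: The bounded parts.* Replace $S_I$ and $S_J$ by $S_I^M$ and $S_J^M$ in $[A]_T$ and $[B]_T$, keeping the centering constants. The covariance changes by at most $2T(\mathbb ER_I+\mathbb ER_J)$. The new functions are bounded by $T$. Their Lipschitz constants are at most $2M/h\le2ML$, because $h\ge h^d\ge1/L$. By (2.1) and (6.3),

$$
|\operatorname{Cov}([A]_T,[B]_T)|\le CT\Lambda^{-1}+4TL^2M\theta\le C\gamma^{-a}\sigma^2\Lambda^{-1/4}.
$$

*Step 2: Reduction to simultaneous large values.* Put $m=|A|\wedge|B|$ and $\bar m=|A|\vee|B|$, so that $\mathbb E\bar m^2\le2\sigma^2$. Pointwise,

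$$
|AB-[A]_T[B]_T|\le m\bar m\,\mathbf 1_{\{\bar m>T\}}\le\frac{s_0}T\bar m^2+(m-s_0)_+\bar m.
$$

Also $\mathbb E|A-[A]_T|\le\sigma^2/T$, and the same holds for $B$. Hence

$$
\big|\mathbb EA\,\mathbb EB-\mathbb E[A]_T\,\mathbb E[B]_T\big|\le2\sigma^3/T.
$$

Together with Step 1, this yields

$$
|\operatorname{Cov}(A,B)|\le C\gamma^{-a}\sigma^2\Lambda^{-1/4}+2\sigma\Big(\int_{s_0}^\infty s\,\mathbb P(m>s)\,ds\Big)^{1/2}.\tag{6.4}
$$

*Step 3: Widening the window.* For $s\ge s_0$, define $w\in[h,1]$ by $w^d=1\wedge(h^ds/s_0)$, and put

$$
H_I=\sum_{t\in I}e_w(X_t,[Y_t]_M).
$$

Since $e_h\le e_w$, (6.2) gives $|S_I|\le H_I+R_I$. Also $|\mathbb ES_I|\le C_0\mu\le s/16$. Therefore

$$
|A|>s\quad\Longrightarrow\quad H_I+R_I>s/2,\tag{6.5}
$$

and similarly for $B$.

The function summed in $H_I$ belongs to $\Phi_w$, and $Lw^d\le s/(16C_0\nu\Lambda^{1/2})$. By (5.1) and the definition of $\nu$,

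$$
\mathbb EH_I\le s/16,\qquad\operatorname{Var}H_I\le\nu Lw^d\le s\Lambda^{-1/2}.
$$

Chebyshev's inequality for $H_I$ and Markov's inequality for $R_I$ give

$$
\mathbb P(H_I+R_I>s/4)\le\mathbb P(H_I>s/8)+\mathbb P(R_I>s/8)\le\frac C{s\Lambda^{1/2}}.
$$

Let $\omega$ equal 0 below $s/4$, equal 1 above $s/2$, and be linear in between. As a function of the observations, $\omega(H_I+R_I)$ has Lipschitz constant at most $12M/(sw)$. By (6.5) and (2.1),

$$
\mathbb P(m>s)\le\mathbb E\big[\omega(H_I+R_I)\,\omega(H_J+R_J)\big]\le\frac C{s^2\Lambda}+\frac{24LM\theta}{sw}.
$$

Since $1/w\le1/w^d\le1+C\nu L\Lambda^{1/2}/s$, it follows that

$$
s\,\mathbb P(m>s)\le\frac C{s\Lambda}+CLM\theta+\frac{C\nu L^2M\theta\Lambda^{1/2}}s.
$$

Put $s_1=s_0\vee8LM$. We integrate, using $s_0\ge1$, (6.3) and $\log(8LM)\le C\Lambda^{1/10}$, and obtain

$$
\int_{s_0}^{s_1}s\,\mathbb P(m>s)\,ds\le C\gamma^{-a}\nu\Lambda^{-2/5}.\tag{6.6}
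$$

*Step 4: Very large values.* For $s>s_1$ we have $H_I\le2LM\le s/4$. By (6.5), $m>s$ then implies $R_I\wedge R_J>s/4$. Hence

$$
\int_{s_1}^\infty s\,\mathbb P(m>s)\,ds\le8\,\mathbb E(R_I\wedge R_J)^2\le8\,\mathbb ER_IR_J.\tag{6.7}
$$

Write $q_t=(|Y_t|-M)_+$. For $z>0$, $t\in I$ and $t'\in J$,

$$
q_tq_{t'}\le(q_t\wedge z)(q_{t'}\wedge z)+Y_t^2\mathbf 1_{\{|Y_t|>z\}}+Y_{t'}^2\mathbf 1_{\{|Y_{t'}|>z\}}.
$$

By (2.1), the first term has expectation at most $(\mathbb Eq_0)^2+2z\theta$. Summing over $t$ and $t'$ gives

$$
\mathbb ER_IR_J\le C\Lambda^{-2}+C\gamma^{-a}\eta(L),\qquad
\eta(L)=\inf_{z>0}L^2\big(zL^{-a}+\mathbb E[Y_0^2;|Y_0|>z]\big).\tag{6.8}
$$

Take $z=\epsilon L^{a-2}$ and recall that $(a-2)(p-2)=2$. Then

$$
\eta(L)\le\epsilon+\epsilon^{2-p}\,\mathbb E\big[|Y_0|^p;\ |Y_0|>\epsilon L^{a-2}\big]
$$

for every $\epsilon>0$, so $\eta(L)\to0$. Substituting (6.6)–(6.8) into (6.4) proves (6.1) with $c_1=\tau/5$.

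**Case (W2).** Put $V=1+|Y_0|$. We first note that

$$
\mathbb E\big[V^{1+q}|X_0|^{-q}\big]<\infty\qquad(0<q<d).\tag{6.9}
$$

Indeed, summing (5.1) over dyadic shells gives $\mathbb E[V^2|X_0|^{-q'}]<\infty$ for every $0<q'<d$. For $d=1$ this implies (6.9) directly. For $d\ge2$, apply Hölder's inequality with $q<q'<d$ and use the moments of $V$.

Let $\ell\ge1$. Put $\tilde\varphi=\varphi^{\ell h}$ if $\ell h\ge1$, and $\tilde\varphi=0$ otherwise. In both cases,

$$
|\varphi-\tilde\varphi|(u,y)\le(1+|y|)\mathbf 1_{\{\ell|u|<1+|y|\}}\le\big(2(1+|y|)-\ell|u|\big)_+=:\chi(u,y).
$$

The functions $\tilde\varphi$ and $\chi$ are $2\ell$-Lipschitz. By (6.9),

$$
\mathbb E\chi(Z_0)\le2\,\mathbb E\big[V;\ \ell|X_0|<2V\big]\le C\ell^{-q}.
$$

Let $\tilde A=F(\sum_{t\in I}\tilde\varphi(Z_t))-F(\mathbb ES_I)$ and $P_I=\sum_{t\in I}\chi(Z_t)$, and define $\tilde B$ and $P_J$ similarly. Put $\alpha=L\,\mathbb E\chi(Z_0)$. Then

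$$
|A-\tilde A|\le P_I,\qquad\mathbb EP_I\le\alpha,\qquad\mathbb E|\tilde A|\le\sigma+\alpha.
$$

Let $j=2$ for $\psi_2$ and $j=1$ for $\psi_2'$. The covariance of any of $\tilde A,|\tilde A|,P_I$ with any of $\tilde B,|\tilde B|,P_J$ is at most $4L^j\ell^2\theta$ in absolute value. We use

$$
|AB-\tilde A\tilde B|\le P_I|\tilde B|+|\tilde A|P_J+P_IP_J
$$

and the analogous bound for the products of the means. This gives

$$
|\operatorname{Cov}(A,B)|\le16L^j\ell^2\theta+4\alpha\sigma+6\alpha^2.
$$

By (W2), we can choose $\ell=L^\vartheta$ with $1/d<\vartheta<(a-j)/2$, and then $q\in(1/\vartheta,d)$. Both $L^{j-a}\ell^2$ and $\alpha\le CL^{1-q\vartheta}$ then decay as powers of $L$. This proves (6.1) with $\eta=0$.

**Case (W3).** Take $M=L^\epsilon$ with $0<2\epsilon<a-2-2/d$. All moments of $Y_0$ are finite, so

$$
\|S_I-S_I^M\|_2\le L\,\|(|Y_0|-M)_+\|_2\le C/L.
$$

Replacing both sums by their truncated versions therefore changes the covariance by at most $C\sigma/L$. The function $F(S_I^M)-F(0)$ is bounded by $2LM$ and has Lipschitz constant at most $2M/h\le2ML^{1/d}$. By (2.1), the remaining covariance is at most $CL^{2+2/d}M^2\theta$. Again (6.1) holds with $\eta=0$. □

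**LEMMA 3.** *If $\mu\ge1$, then*

$$
\Gamma(L)\le C\nu_L\,\mu\,\big(\mu^{-c}\varepsilon(L)\big)^{1/(2a+1)}.
$$

**PROOF.** Let $I,J$ be adjacent. Let $J_0$ consist of the first $\lfloor\gamma L\rfloor$ points of $J$, or of all of $J$ if it is shorter. Replacing $G(S_J)$ by $G(S_{J\setminus J_0}+\mathbb ES_{J_0})$ changes the covariance by at most

$$
(\operatorname{Var}S_I\operatorname{Var}S_{J_0})^{1/2}\le\nu_L\mu\gamma^{1/2}.
$$

Lemma 2 applies to the remaining covariance. Hence

$$
\Gamma(L)\le\nu_L\mu\big(\gamma^{1/2}+C\gamma^{-a}\mu^{-c}\varepsilon(L)\big).
$$

Take $\gamma=(\mu^{-c}\varepsilon(L))^{2/(2a+1)}$. □

### 6.2. *Variance and characteristic function.*

We now merge blocks dyadically, as in Ibragimov's treatment of $\rho$-mixing sequences [10]. The division into lengths below and above $h^{-d}$ corresponds to the classical division of lags in kernel estimation; compare [1, 14].

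**PROOF OF THEOREM 1.** At level $k\ge0$, partition $\{1,\dots,n\}$ into consecutive intervals of length $2^k$, the last one possibly shorter. Passing to level $k+1$ merges at most $n2^{-k}$ adjacent pairs $(I,J)$.

Each merger changes the sum of the block variances by at most $2\Gamma(2^k)$. It changes the product of the block characteristic functions by at most

$$
\big|\mathbb Ee^{i\lambda(S_I+S_J)}-\mathbb Ee^{i\lambda S_I}\,\mathbb Ee^{i\lambda S_J}\big|\le4\lambda^2\Gamma(2^k),
$$

as one sees by separating real and imaginary parts. Put

$$
\mu_k=2^kh^d,\qquad\Xi_n=\sum_{k:\,2^k<n}\frac{\Gamma(2^k)}{\mu_k}.
$$

Summing over all mergers gives

$$
\begin{aligned}
\big|\operatorname{Var}S_n-n\operatorname{Var}\varphi(Z_0)\big|&\le2nh^d\,\Xi_n,\\
\big|\mathbb Ee^{i\lambda S_n}-(\mathbb Ee^{i\lambda\varphi(Z_0)})^n\big|&\le4\lambda^2nh^d\,\Xi_n.
\end{aligned}\tag{6.10}
$$

We first bound $\nu_n$. Let $\mu_*\ge1$ and $c'=c/(2a+1)$. Use Lemma 1 when $\mu_k<\mu_*$ and Lemma 3 otherwise. Summing the geometric series gives

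$$
\Xi_m\le C\mu_*+C\nu_n\mu_*^{-c'}\qquad(m\le n),
$$

uniformly in $h\in(0,1]$ and $\varphi\in\Phi_h$. Taking the supremum in the first line of (6.10), we obtain

$$
\nu_n\le C_0+C\mu_*+C\nu_n\mu_*^{-c'}.
$$

Fix $\mu_*$ so that the last term is at most $\nu_n/2$. Since $\nu_n$ is finite, it follows that $\sup_n\nu_n<\infty$.

Now put $\bar\varepsilon(h)=\sup_{L\ge h^{-d}}\varepsilon(L)^{1/(2a+1)}$, which is at most 1 and tends to 0 with $h$. Let $k_0$ be the first index with $\mu_{k_0}\ge1$, so that $\mu_{k_0}<2$. By Lemma 3, the terms with $k\ge k_0$ contribute at most $C\bar\varepsilon(h)$ to $\Xi_n$.

For $k<k_0$, we use both Lemma 1 and the bound $\Gamma(2^k)\le\Gamma(2^{k_0})\le C\bar\varepsilon(h)$. These terms contribute at most

$$
C\sum_{k<k_0}\min\big(\mu_k^{1/2},\ \bar\varepsilon(h)/\mu_k\big)\le C\bar\varepsilon(h)^{1/3}.
$$

By (6.10), the theorem holds with $\Delta(h)=C\bar\varepsilon(h)^{1/3}$. □

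### 6.3. *Asymptotic normality of the regression estimator.*

**PROOF OF THEOREM 2.** Put $\varphi_h(u,y)=(y-r_h(0))K(-u/h)$. By (5.3), $r_h(0)\to r(0)$. Thus a fixed multiple of $\varphi_h$ belongs to $\Phi_{Rh}$ for all small $h$. Moreover,

$$
\mathbb E\varphi_h(Z_0)=0,\qquad h^{-d}\,\mathbb E\varphi_h^2(Z_0)\to\sigma_0^2:=G_2(0)\int K^2.
$$

By (5.4) and the Lindeberg–Feller theorem for independent variables,

$$
\Big(\mathbb E\exp\big(i\lambda\varphi_h(Z_0)/\sqrt{nh^d}\big)\Big)^n\to\exp(-\lambda^2\sigma_0^2/2).
$$

By Theorem 1, the characteristic function of $(nh^d)^{-1/2}\sum_{t=1}^n\varphi_h(Z_t)$ differs from the left side by at most $C\lambda^2\Delta(Rh)\to0$. This normalized sum therefore converges in law to $\mathcal N(0,\sigma_0^2)$.

Theorem 1 also gives $\operatorname{Var}\hat f(0)=O(1/(nh^d))$, so $\hat f(0)\to f(0)$ in probability. When $\hat f(0)\ne0$,

$$
\sqrt{nh^d}\,\big(\hat r(0)-r_h(0)\big)=\frac1{\hat f(0)\sqrt{nh^d}}\sum_{t=1}^n\varphi_h(Z_t).
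$$

Slutsky's lemma proves (5.6). The last assertion follows from (4.1). □

### 6.4. *Sharpness.*

**PROOF OF THEOREM 3.** Since $K$ is continuous with integral 1, we can choose the ball $B$ of Section 3.2 so that $K(-u)>0$ on $B$. Choose $e$ so large that $K(-u)=0$ on $B+e$.

Take $w_j=h_{n_j}$ along a subsequence sparse enough that the requirements of Section 3.2 hold and

$$
n_j\sum_{i>j}b_i\to0.\tag{6.11}
$$

We use the displacement model for (i) and the burst model for (ii). In both cases the assumptions on the bandwidth let us also require $n_jb_j\pi_j\ge1$. Proposition 1 supplies the dependence and moment assertions.

*Step 1: The local assumptions.* In the displacement model, (5.1)–(5.5) are immediate, with $f=g_2=f_0$ and $r\equiv0$.

In the burst model, $r\equiv0$ by symmetry. Put $\pi_*=\mathbb P(J_0=0)>0$. The functions $f$ and $g_2$ equal $\pi_*f_0$ outside the disjoint sets $w_jB$, and exceed it by $O(b_j)$ on $w_jB$. Thus (5.3) holds, with $f(0)=G_2(0)=\pi_*f_0(0)$.

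Because $0\notin B$, the set $w_jB$ meets $\{|u|\le w\}$ only if $w_j\le Cw$. Hence

$$
\mathbb E\big[Y_0^2;\ J_0\ne0,\ |X_0|\le w\big]\le\sum_{j:\,w_j\le Cw}b_j^2\le Cw^{2d},\tag{6.12}
$$

which proves (5.5). Next let

$$
m_t=\mathbb E\big((1+|Y_t|)\mathbf 1_{\{|X_t|\le w\}}\mid\zeta\big).
$$

This is at most $Cw^d$ when $J_t=0$, and at most $2M_j\mathbf 1_{\{w_j\le Cw\}}$ when $J_t=j$. By conditional independence, the left side of (5.2) at width $w$ is at most $\mathbb Em_0m_k\le\mathbb Em_0^2\le Cw^{2d}$.

*Step 2: A consequence of (5.6).* Put

$$
T_n=(nh^d)^{-1/2}\sum_{t=1}^nK_tY_t,\qquad E_n=\mathbb E(T_n\mid\zeta),\qquad\sigma_0^2=G_2(0)\int K^2.
$$

We claim that, in probability,

$$
\hat f(0)\to f(0),\qquad\mathbb E\big(e^{i\lambda(T_n-E_n)}\mid\zeta\big)\to\exp(-\lambda^2\sigma_0^2/2).\tag{6.13}
$$

In the displacement model, the first assertion holds because the $X_t$ are i.i.d. Given $\zeta$, the variables $K_tY_t$ are independent and bounded. Their conditional means are $O(h^d)$, and their conditional second moments equal $\mathbb EK_0^2\sim h^d\sigma_0^2$. The Lindeberg–Feller theorem gives the second assertion.

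In the burst model, $\zeta$ is a stationary function of an i.i.d. sequence, so the proportion of times with $J_t=0$ tends to $\pi_*$ almost surely. Given $\zeta$, the observations at those times are i.i.d. copies of $(U_0,\xi_0)$, and they produce the limits in (6.13). By (6.12), the other times contribute $O(h^d)$ in $\mathbb L^1$, both to $\hat f(0)$ and to $\operatorname{Var}(T_n\mid\zeta)$. This proves the claim.

Suppose that (5.6) holds. Then $T_n$ converges in law to $\mathcal N(0,\sigma_0^2)$, and (6.13) forces $\mathbb Ee^{i\lambda E_n}\to1$ for every $\lambda$. Therefore $E_n\to0$ in probability.

Let $E_j'$ be obtained from $E_{n_j}$ by reversing the sign of chain $j$. This preserves the law of $\zeta$, so

$$
E_{n_j}-E_j'\to0\quad\text{in probability}.\tag{6.14}
$$

*Step 3: The contradiction.* Put

$$
\Sigma_j=\Big(\frac{b_j}{n_j\pi_j}\Big)^{1/2}\sum_{t=1}^{n_j}\zeta_{j,t}.
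$$

In the displacement model,

$$
\mathbb E(K_tY_t\mid\zeta)=f_0(0)\sum_ib_i\zeta_{i,t}\int_B\Big[K\Big(-\frac{w_iu}h\Big)-K\Big(-\frac{w_i(u+e)}h\Big)\Big]du.
$$

At $h=w_j$ this gives

$$
E_{n_j}-E_j'=2f_0(0)\Big(\int_BK(-u)\,du\Big)\Sigma_j.
$$

In the burst model, (6.11) shows that, with probability tending to 1, all chains with index greater than $j$ vanish at the times $1,\dots,n_j$. On that event, since $M_j=b_j/\sqrt{\pi_j}$,

$$
E_{n_j}-E_j'=2\,\mathbb E[K(-W_0)]\,\Sigma_j.
$$

In both models the constant is positive, so (6.14) implies that $\Sigma_j\to0$ in probability.

On the other hand, $\mathbb E\Sigma_j^2\to2$, because $b_j\to0$ and $n_jb_j\to\infty$. Let $t_1\le t_2\le t_3\le t_4$, and condition on the times at which chain $j$ is redrawn. The product of its values at these four times has mean zero unless all four values come from one draw, or the first two come from one draw and the last two from another. Hence

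$$
\mathbb E\prod_{l=1}^4\zeta_{j,t_l}\le\pi_j(1-b_j)^{t_4-t_1}+\pi_j^2(1-b_j)^{t_2-t_1+t_4-t_3}.
$$

Summation gives

$$
\mathbb E\Sigma_j^4\le24\Big(\frac1{n_jb_j\pi_j}+1\Big)\le48.
$$

Thus the $\Sigma_j^2$ are uniformly integrable and their means tend to 2. They cannot tend to 0 in probability, so (5.6) fails. □

**PROOF OF COROLLARY 1.** All moments of $Y_0$ are finite, so each condition in the table implies (W). Since $n^\delta h\to\infty$ with $\delta<1$, we have $n^{p-2}h^p\to\infty$ for large $p$, which gives (5.4). Sufficiency follows from Theorem 2.

For necessity, translate the process of Theorem 3(i) to the point $x$. When $d=1$ it has exponent 2 for $\psi_1'$ and $\psi_1$, exponent 3 for $\psi_2'$, and exponent 4 for $\psi_2$ and $\psi_3$. It also has every smaller exponent, it satisfies all the other assumptions, and $r_h=r=0$. □

### 6.5. *Local bootstrap.*

**PROOF OF THEOREM 4.** For $j=0,1,2$ and $|z|\le R$, put

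$$
\hat g_j(z)=\frac1{n\beta^d}\sum_{s=1}^nY_s^jK(z-X_s/\beta).
$$

By (5.3), the expectations converge to $f(0)$, $g(0)$ and $g_2(0)$, respectively, uniformly in $z$.

Define $\hat g_j^M$ in the same way with $[Y_s]_M$ in place of $Y_s$, where $M\ge1$. For fixed $M$ and $z$, Theorem 1 at width $2R\beta$ gives $\operatorname{Var}\hat g_j^M(z)=O(1/(n\beta^d))\to0$. The Lipschitz constant of $z\mapsto\hat g_j^M(z)$ on $\{|z|\le R\}$ is at most

$$
\frac{CM^2}{n\beta^d}\,\#\{s\le n:|X_s|\le2R\beta\},
$$

which has bounded expectation. Passing to a finite net shows that $\sup_z|\hat g_j^M(z)-\mathbb E\hat g_j^M(z)|\to0$ in probability.

Next, $\sup_z|\hat g_j(z)-\hat g_j^M(z)|\le C\Omega_{n,M}$, where

$$
\Omega_{n,M}=\frac1{n\beta^d}\sum_{s=1}^nY_s^2\mathbf 1_{\{|Y_s|>M,\ |X_s|\le2R\beta\}}.
$$

By (5.5), $\lim_M\limsup_n\mathbb E\Omega_{n,M}=0$. Hence $\hat g_0$, $\hat g_1$ and $\hat g_2$ converge in probability to $f(0)$, $g(0)$ and $g_2(0)$, uniformly on $\{|z|\le R\}$.

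If $K_t\ne0$, then $|X_t/\beta|\le R$, because $h\le\beta$. Uniformly over such $t$, we therefore have

$$
\mathbb E^*Y_t^*\to r(0),\qquad\operatorname{Var}^*Y_t^*\to G_2(0)/f(0)
$$

in probability. With probability tending to 1, we also have

$$
\max_{t:\,K_t\ne0}\mathbb E^*\big[(Y_t^*)^2;\ |Y_t^*|>M\big]\le C\Omega_{n,M}.
$$

Finally, Theorem 1 applied to $K^2$ gives $(nh^d)^{-1}\sum_tK_t^2\to f(0)\int K^2$ in probability.

It follows that the conditionally independent variables $(nh^d)^{-1/2}K_t(Y_t^*-\mathbb E^*Y_t^*)$ satisfy the Lindeberg condition in probability, and that their total conditional variance tends to $G_2(0)\int K^2$. Apply the Lindeberg–Feller theorem along almost surely convergent subsequences, and divide by $\hat f(0)$. The bootstrap law then converges weakly, in probability, to the normal law in (5.6). That law is continuous, so Pólya's theorem and Theorem 2 give the assertion. □
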